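# Exact integrated likelihoods for incidental parameters: a converse to the Haar reduction principle

Claude

*Autonomous unpublished manuscript*

**Abstract**: When incidental parameters act through a group, integrating them out against Haar measure gives a score that is centred for every error law at a fixed panel length. This paper proves the converse for panels with continuous outcomes and nonseparable effects. The prior on the effects may depend on the parameters, the covariates, the panel length and the error family. Unless the effects act through a Lie group, a generic parametric family of independent errors admits no smooth prior whose integrated score has a mean free of the effects. A scalar effect must therefore be additive after monotone transformations. Within a group model, right Haar measure is the only exact weighting rule. For nonlinear regression with Gaussian errors of unknown covariance, the obstruction is computed and equals a squared curvature. When the action depends on the structural parameter, the drift of the Haar score is free of the effects for every error law if and only if the orbits move affinely and a Jacobian condition holds. The Nickell correction and the entropy adjustment for interactive effects are instances of one formula for this drift.

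**Keywords:** entropy adjustment; fixed effects; Haar measure; integrated likelihood; Lie group; robust prior.

**JEL Classification:** C11; C13; C23

## 1 Introduction

A short panel contains a fixed amount of information about each unit effect, however many units are sampled. Maximum likelihood is then inconsistent in general (Neyman and Scott, 1948). One of the oldest responses is to integrate each effect out against a prior (Kalbfleisch and Sprott, 1970; Berger, Liseo and Wolpert, 1999). The prior is a device and need not describe the effects. Consistency at a fixed panel length requires the resulting score to have mean zero at every value of the effect. A prior with this property is called *exact* here.

Exact priors are known for a short list of models. They include group models with Haar measure (Wijsman, 1967; Eaton, 1989), the Gaussian autoregression (Lancaster, 2002; Dhaene and Jochmans, 2016), and some discrete models with a sufficient statistic (Lancaster, 2002; Rice, 2004). Elsewhere the literature settles for approximations. Arellano and Bonhomme (2009) characterise the priors that remove the leading bias as the panel lengthens, and Yan et al. (2026) treat individual and time effects together. These results leave open whether the list is short because exact priors are hard to find or because they do not exist.

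Zhang (2026) organises the positive results around the orbit along which an effect moves the data. For a known translation orbit, his Haar reduction principle gives exactness under any regular error law. When the orbit depends on an autoregressive coefficient or on an unknown factor space, the Haar score drifts. In both of his cases the drift does not involve the effects, and in the second it is removed by an entropy adjustment. His conditions are sufficient ones, and they raise three questions. Is the group necessary? Given the group, is Haar measure necessary? And for which parameter-dependent orbits can the drift be removed?

The first and main contribution is to show that the group is necessary. Consider any invertible model in which the directions that an effect moves the data depend on the value of that effect. For a generic two-parameter family of error laws, no prior is exact, and none can be made exact by subtracting a data-free term from the score. The prior may be chosen after the family is known. For models in which each outcome depends on the effect and on its own error, the conclusion holds for smooth priors even when the errors are independent over time. In that class, exact priors exist for all error families if and only if the effects act through a Lie group. If the structural function is the same in every period, the group can only be the translation, affine or projective group of the line.

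The second contribution concerns the prior. In a group model, a rule that assigns a prior to each error law is exact only if it assigns right Haar measure. The same integrability argument gives an explicit obstruction in the most familiar family. In a nonlinear regression with a scalar effect and Gaussian errors of unknown covariance, the squared curvature of the regression curve must vanish.

The third contribution determines the scope of the entropy adjustment. For any Lie group and any dependence of its action on the structural parameter, the drift is minus an entropy derivative plus a mean Jacobian term. A necessary and sufficient condition is given for it to be free of the effects under every error law. The condition holds in dynamic panels with interactive effects and fails for every nonlinear family of outcome transformations.

The closest converses concern other properties. Lindley (1958) showed that, for one parameter, a fiducial distribution is a Bayesian posterior only in a transformed location family. Brillinger (1963) gave conditions for a family to be invariant under a Lie group. Neither treats the elimination of a nuisance parameter. One step below, from fixed orbits to a Lie algebra, is the superposition argument of Lie and Scheffers (1893), as presented by Cariñena, Grabowski and Marmo (2007). Integrability conditions for unbiased estimating functions have precedents in Amari and Kumon (1988) and in Theorem 5 of Zhang (2026).

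The results have two limits. Discrete and censored outcomes are not covered. The main theorem also concerns generic error families, so a particular family may still have an exact prior.

Section 2 defines the problem. Section 3 proves that the group and its Haar measure are necessary. Section 4 treats orbits that depend on the structural parameter, and Section 5 concludes. Proofs are in Appendices A and B.

## 2 Exact priors and fixed orbits

### 2.1 The model

Let unit $i$ contribute
$$
Y_i=\Phi_{\alpha_i}(\varepsilon_i),\qquad i=1,\ldots,N. \tag{1}
$$
The errors take values in $\mathcal E$ and the outcomes in $\mathcal Y$, both connected open subsets of $\mathbb R^T$. The effect $\alpha_i$ is an unrestricted point of a connected open set $\mathcal A\subset\mathbb R^r$, with $1\le r<T$. The unit index is dropped from here on, and "smooth" means infinitely differentiable.

Covariates, initial observations and slope coefficients are held fixed and absorbed in $\Phi$. This costs nothing in a proof of necessity, because a prior that centres every score also centres the scores of the error law. Parameters of $\Phi$ return in Section 4.

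**Assumption 1 (Invertible model).** The map $(\alpha,e)\mapsto\Phi_\alpha(e)$ is smooth, and:

1. each $\Phi_\alpha$ is a diffeomorphism from $\mathcal E$ onto $\mathcal Y$, with inverse $R_\alpha$;
2. for each $e$, the map $\alpha\mapsto\Phi_\alpha(e)$ is injective and its derivative has rank $r$;
3. for compact $K\subset\mathcal E$ and $K'\subset\mathcal Y$, the set $\{\alpha:\Phi_\alpha(K)\cap K'\ne\emptyset\}$ is compact.

Some results use a static structure with one outcome per period.

**Assumption 2 (Period-by-period structure).** The model is $Y_t=\varphi_t(\alpha,\varepsilon_t)$, where $\varphi_t(\alpha,\cdot)$ is a diffeomorphism of $\mathbb R$ with inverse $r_t(\alpha,\cdot)$. The set $\mathcal E$ projects onto $\mathbb R$ in each coordinate. For every $y\in\mathcal Y$ and every set $S$ of $r$ periods, the map $\alpha\mapsto(r_t(\alpha,y_t))_{t\in S}$ is injective with nonsingular Jacobian.

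For a scalar effect, the last condition says that each outcome is strictly monotone in the effect. For linear factor models it says that every $r$ rows of the factor matrix are linearly independent. The location-scale model satisfies both assumptions on each connected component of the set of errors without ties.

The errors have density $g_\eta$, with $\eta$ near zero in $\mathbb R^n$. Call the family *admissible* if $g_0$ is continuous with compact support in $\mathcal E$ and $g_\eta/g_0$ is a polynomial in $\eta$ with bounded coefficients. A *prior* is a positive function $\pi_\eta(\alpha)$ that is continuous together with its first two derivatives in $\eta$. It need not be integrable. Write
$$
p_{\eta,\alpha}(y)=g_\eta(R_\alpha y)\,|\det DR_\alpha(y)|,
\qquad
m_\eta(y)=\int_{\mathcal A}p_{\eta,\alpha}(y)\,\pi_\eta(\alpha)\,d\alpha .
$$
For an admissible family, Assumption 1 confines the posterior to a compact set. The integrals below are therefore finite and may be differentiated in $\eta$.

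The *drift* of the integrated likelihood $m_\eta$ is
$$
D(\eta,\alpha)=\mathbb E_{\eta,\alpha}\,\frac{\partial\log m_\eta(Y)}{\partial\eta}. \tag{2}
$$
The prior is *exact* if $D$ vanishes identically, and *recentrable* if $D$ does not depend on $\alpha$. A recentrable score becomes unbiased after subtraction of a term that involves neither the data nor the effects. If $D$ depends on $\alpha$, then every such correction leaves a bias for some panel in which all units have the same effect.

### 2.2 The orbit condition

Let $X_\alpha(y)$ be the $T\times r$ matrix $\partial\Phi_\alpha(e)/\partial\alpha'$ evaluated at $e=R_\alpha y$, and let $\mathcal T_\alpha(y)$ be its column space. This space contains the directions in which a change in the effect moves the observation $y$. Say that the model has **fixed orbits** if
$$
\mathcal T_\alpha(y)\ \text{ does not depend on }\alpha,\quad\text{for every }y\in\mathcal Y. \tag{3}
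$$
The surfaces $\{\Phi_\alpha(e):\alpha\in\mathcal A\}$ then partition $\mathcal Y$. The surface containing $Y$ is determined by $\varepsilon$, so the effect can be differenced out.

Condition (3) is checked by differentiation. In the regression $Y_t=\mu_t(\alpha)+\varepsilon_t$, it holds only if the direction of $(\mu_1'(\alpha),\ldots,\mu_T'(\alpha))$ is constant. In the autoregression $Y_t=\alpha Y_{t-1}+\varepsilon_t$, with a unit-specific coefficient and $y_0\ne0$, the first two entries of $X_\alpha(y)$ are $y_0$ and $y_1+\alpha y_0$. Condition (3) therefore fails at every panel length $T\ge2$.

## 3 Necessity: the group and its Haar measure

### 3.1 Models without fixed orbits

For a compact box or interval $K$, let $\mathcal U^q(K)$ be the space of $C^q$ functions that vanish outside $K$ and integrate to zero, with the $C^q$ topology. A set is *meagre* if it is a countable union of nowhere dense sets. By Baire's theorem, its complement in any finite product of these spaces is dense.

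A *base density* is a smooth density $f$ on $\mathbb R$ that is positive on a bounded open interval, vanishes elsewhere, and satisfies $|f^{(i)}|\le C_{i,\nu}f^{1-\nu}$ for every $i$ and every $\nu\in(0,1)$. An example is any smooth positive function multiplied by $\exp[-1/\{(x-a)(b-x)\}]$ on $(a,b)$ and normalised.

**Theorem 1 (No exact prior without fixed orbits).** Suppose that Assumption 1 holds and that the orbits are not fixed. There is a closed box $K=I_1\times\cdots\times I_T\subset\mathcal E$ with the following properties.

(a) Let $g$ be a smooth density with compact support in $\mathcal E$ that is positive on $K$. The pairs $(u_1,u_2)$ for which the family
$$g+\eta_1u_1+\eta_2u_2$$
has a recentrable prior form a meagre subset of $\mathcal U^\infty(K)^2$.

(b) Suppose that Assumption 2 also holds. There is a set $S$ of $r+1$ periods with the following property. Let $q$ be finite, and let $f_t$ be base densities that are positive on $I_t$ and whose product has support in $\mathcal E$. Consider independent errors with densities
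$$
f_t+\eta_{t1}u_{t1}+\eta_{t2}u_{t2}\quad(t\in S),\qquad f_t\quad(t\notin S).
$$
The perturbations for which this family has a smooth recentrable prior form a meagre subset of $\prod_{t\in S}\mathcal U^q(I_t)^2$.

(c) Suppose that Assumption 2 holds with $\mathcal E=\mathbb R^T$. There is a compact interval $I$ with the following property. Let $q$ be finite, and let $f$ be a base density that is positive on $I$. Consider independent errors with common density
$$f+\sum_{j=1}^{2r+2}\eta_ju_j .$$
The perturbations for which this family has a smooth recentrable prior form a meagre subset of $\mathcal U^q(I)^{2r+2}$.

Parts (b) and (c) also hold with $q=\infty$ if the priors are real-analytic.

*Proof.* See Appendix A.1.

Nothing is assumed about how the prior depends on the family. Part (a) also places no smoothness condition on the prior as a function of the effect, and it covers dynamic models and vector outcomes. It applies, for example, to the autoregression of Section 2.2.

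The mechanism is as follows. Place small amounts of additional mass near two error vectors $e_0$ and $e_1$. Data generated from $e_0$ can be mistaken for data generated from $e_1$ when $\Phi_\alpha(e_0)=\Phi_{\alpha'}(e_1)$ for some $\alpha'$. With fixed orbits, this happens for every $\alpha$ or for none. Otherwise it can switch on and off as $\alpha$ varies, which creates a narrow peak in a derivative of the drift. A change in the prior reaches the drift only after averaging against the error density, and it cannot cancel an arbitrarily narrow peak.

The theorem concerns likelihoods and not identification. Moments whose mean is free of the effect may still exist (Bonhomme, 2012; Bonhomme, Jochmans and Weidner, 2026).

### 3.2 From fixed orbits to a group

**Theorem 2 (Classification).** Under Assumptions 1 and 2, the following statements are equivalent.

(a) Every admissible family of independent errors has a smooth recentrable prior.

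(b) The orbits are fixed.

(c) There are a connected $r$-dimensional Lie group $G$, acting freely and properly on $\mathcal Y$, and a diffeomorphism $\gamma:\mathcal A\to G$ such that $\Phi_\alpha=\gamma(\alpha)\circ\Phi_{\alpha_0}$ for a fixed $\alpha_0$.

(d) A single smooth prior is exact for every admissible family, and its integrated likelihood ratio is the likelihood ratio of a statistic whose law is free of $\alpha$.

If $\mathcal E=\mathbb R^T$, the errors in (a) may also be required to be identically distributed.

*Proof.* See Appendix A.2.

Statement (a) asks for little: the prior may change with the family, and only the dependence of the drift on the effect must vanish. The theorem says that this already forces the full classical solution in (d). No group is assumed at the outset, and one panel length $T>r$ suffices.

**Corollary 1 (The possible models).** Suppose that the equivalent statements of Theorem 2 hold.

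(a) If $r=1$, there are strictly monotone functions $\Lambda_t$, $a$ and $b_t$ such that $\Lambda_t(Y_t)=a(\alpha)+b_t(\varepsilon_t)$.

(b) In each period, $G$ acts in a suitable local coordinate as the group of translations, of affine maps or of projective maps. If $\varphi_t$ is the same in every period, then $r\le3$.

*Proof.* See Appendix A.2.

The invariants in the three cases are differences, ratios of differences and cross-ratios. Linear factor models can have $r>3$ because the effect acts differently in different periods.

### 3.3 Uniqueness of the prior

A group does not by itself exclude other priors, particularly priors that adapt to the error law. Fix a smooth density $g$ with compact support in $\mathcal E$. A *weighting rule* assigns a prior $\pi_{g+u}$ to each density $g+u$, where $u$ is a small smooth function with zero integral and compact support in $\{g>0\}$. The rule is required to be smooth in $(\eta,\alpha)$ along every family $g+\eta_1u_1+\eta_2u_2$. It is also required to depend on finitely many derivatives of the error density, in the sense that
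$$
\left|\frac{\partial\pi_{g+\eta u}(\alpha)}{\partial\eta}\right|_{\eta=0}\le C\|u\|_{C^q}. \tag{4}
$$
Here $C$ and $q$ may depend on compact sets containing $\alpha$ and the support of $u$.

**Theorem 3 (Uniqueness of Haar measure).** Suppose that Assumption 1 and statement (c) of Theorem 2 hold. If a weighting rule is exact for every family $g+\eta_1u_1+\eta_2u_2$, then $\pi_g$ is a right Haar measure on $G$.

*Proof.* See Appendix A.3.

The side matters. In the location-scale model Jeffreys's prior is a left Haar measure, so no normalisation of it gives an exact rule.

### 3.4 An explicit obstruction under Gaussian errors

Theorem 1 does not name a family for which exactness fails. The next result does. Let
$$
Y=\mu(\alpha)+\varepsilon,\qquad\varepsilon\sim N(0,\Sigma), \tag{5}
$$
where $\Sigma$ is unknown and $\mu$ is a smooth embedding of $\mathbb R$ in $\mathbb R^T$ with $\|\mu(\alpha)\|\ge c|\alpha|-C$ for some $c>0$. Write $\Sigma=\sigma^2S$. Call a smooth prior $\pi_\Sigma$ *regular* if $\log\{\pi_\Sigma(\alpha)/\pi_\Sigma(0)\}$ and each of its derivatives in $(S,\alpha)$ are $O(1+|\alpha|)$, uniformly for small $\sigma$ and $S$ near $I_T$.

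**Proposition 1 (Curvature).** If a regular prior is exact for $\Sigma$ in model (5), then $\mu(\mathbb R)$ is a straight line.

*Proof.* See Appendix A.4.

The proof identifies a quantity that exactness forces to be zero. Its small-noise limit is the squared curvature of $\mu$, and the prior cancels from this limit.

## 4 Parameter-dependent orbits: the scope of the entropy adjustment

### 4.1 The drift of the Haar score

Now let the structural function depend on a scalar $\theta$. Vector parameters are treated one component at a time. In view of Section 3, suppose that the effects form a connected Lie group $G$ at each $\theta$ and are integrated against a right Haar measure $\varrho$.

Use coordinates that separate the orbit from the position on it. Let $\mathcal W\subset\mathbb R^{T-r}$ be open. Suppose that there are diffeomorphisms $(w_\theta,c_\theta):\mathcal Y\to\mathcal W\times G$ and $(W_\theta,C_\theta):\mathcal E\to\mathcal W\times G$, smooth in $\theta$, such that
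$$
w_\theta(Y)=W_\theta(\varepsilon)=:W,\qquad c_\theta(Y)=\alpha\,C_\theta(\varepsilon)=:\alpha C .
$$
The Haar likelihood is
$$
m_\theta(y)=h_\theta\{w_\theta(y)\}\,J_\theta(y), \tag{6}
$$
where $h_\theta$ is the density of $W$ and $J_\theta$ is the Lebesgue density of the measure $dw\,\varrho(dc)$ carried to $\mathcal Y$.

At the point $y$ with coordinates $(w,c)$, define
$$
V(w,c)=\frac{\partial w_\theta(y)}{\partial\theta},\qquad
j(w,c)=\frac{\partial\log J_\theta(y)}{\partial\theta},\qquad
\tau=j-\operatorname{div}_wV .
$$
The field $V$ records how the orbit label changes with $\theta$. If $V$ is free of $c$, the orbits are only relabelled, to first order. Say that the orbits *move affinely* if
$$
V(w,c)=V_0(w)+L(w,c),\qquad L(w,cc')=L(w,c)+L(w,c'). \tag{7}
$$
For a translation group this means that $V$ is affine in $c$.

Let $D(\alpha,g)$ be the mean of the Haar score at $\theta$ when the errors have density $g$. Let $\mathcal H(\theta')$ be the differential entropy of $w_{\theta'}(Y)$ when $Y$ is generated at $(\theta,\alpha,g)$.

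**Theorem 4 (Removable drift).** Let $g$ range over the smooth densities with compact support in $\mathcal E$.

(a) For every $\alpha$ and $g$,
$$
D(\alpha,g)=-\mathcal H'(\theta)+\mathbb E\,j(W,\alpha C). \tag{8}
$$

(b) The drift is free of $\alpha$ for every $g$ if and only if the orbits move affinely and $\tau$ is free of $c$.

(c) The drift is free of both $\alpha$ and $g$ if and only if $V$ is free of $c$ and $\tau$ is constant.

*Proof.* See Appendix B.

Part (b) gives the full range of the entropy adjustment. When it applies, (8) can be evaluated at the neutral effect and subtracted from the score. Part (c) shows that orbits that move always require a correction depending on the error law, unless that law is restricted. Compact support is used in the sufficiency statements only to justify differentiation and integration by parts.

### 4.2 Examples

**Linear systems.** Let $A_\theta Y+\mu_\theta=F_\theta\alpha+\varepsilon$, with $A_\theta$ nonsingular and $F_\theta$ of rank $r$. Take $w_\theta(y)=B_\theta'(A_\theta y+\mu_\theta)$, where $B_\theta$ is an orthonormal basis of the complement of the columns of $F_\theta$, and let $c_\theta$ be the least-squares coefficient on $F_\theta$. Then $V$ is affine in $(w,c)$ and $j$ is constant, so part (b) applies. This class contains dynamic panels with interactive effects under any error law. With $A_\theta=I_T$ and orthonormal factors, (8) is the drift formula in Theorem 3 of Zhang (2026).

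**Exchangeable errors in the autoregression.** Let $Y_t=\rho Y_{t-1}+x_t'\beta+\alpha+\varepsilon_t$. Let $K_\rho$ have entries $\rho^{t-1-s}$ for $s<t$ and zero otherwise, let $P=BB'$ be the centring matrix, and put $\psi=-B\nabla\log h(W)$. The drift for $\rho$ is $\operatorname{tr}\{K_\rho'\,\mathbb E(\psi\varepsilon')\}$.

Integration by parts gives $\mathbb E(\psi\varepsilon')P=P$. If the errors are exchangeable, the vector $\mathbb E(\psi\varepsilon')\mathbf 1_T$ has equal entries and is orthogonal to $\mathbf 1_T$, so it is zero. Hence $\mathbb E(\psi\varepsilon')=P$, and the drift is
$$
\operatorname{tr}(PK_\rho)=-\frac1T\sum_{t=1}^{T-1}(T-t)\rho^{\,t-1}.
$$
This is the drift behind the bias of Nickell (1981). The prior of Lancaster (2002), derived for the Gaussian likelihood, is therefore exact for the likelihood of every admissible family of smooth exchangeable error densities.

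**Transformation models.** Let $\Lambda_\theta(Y_t)=\alpha+\varepsilon_t$, with $\Lambda_\theta$ a diffeomorphism onto $\mathbb R$. Put $z_t=\Lambda_\theta(y_t)$ and $v=(\partial_\theta\Lambda_\theta)\circ\Lambda_\theta^{-1}$. Then $j=\sum_tv'(z_t)$ and $\operatorname{div}_wV=(1-1/T)j$, so $\tau=T^{-1}\sum_tv'(z_t)$. This is free of the level of $z$ only if $v''=0$. The Haar score can thus be recentred for every error law only when $\theta$ changes the transformation by location and scale.

## 5 Conclusion

For continuous outcomes, the exactness of Haar integration across error laws is essentially unique. In period-by-period models, the existence of a recentrable prior for every family of independent errors forces a Lie group. Exactness of a weighting rule then forces right Haar measure. If the orbits depend on the structural parameter, the drift can be removed without knowledge of the effects, for every error law, only when they move affinely. Dynamic panels and interactive effects are repairable for this same reason.

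Two questions remain open. One is a classification for discrete and censored outcomes, where sufficient statistics supply exact priors of a different kind. The other is a description of the exceptional error families that admit an exact prior in a model without fixed orbits.

## References

Amari, S. and M. Kumon (1988). Estimation in the presence of infinitely many nuisance parameters: geometry of estimating functions. *The Annals of Statistics* 16, 1044–1068.

Arellano, M. and S. Bonhomme (2009). Robust priors in nonlinear panel data models. *Econometrica* 77, 489–536.

Berger, J. O., B. Liseo and R. L. Wolpert (1999). Integrated likelihood methods for eliminating nuisance parameters. *Statistical Science* 14, 1–28.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., K. Jochmans and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

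Brillinger, D. R. (1963). Necessary and sufficient conditions for a statistical problem to be invariant under a Lie group. *The Annals of Mathematical Statistics* 34, 492–500.

Cariñena, J. F., J. Grabowski and G. Marmo (2007). Superposition rules, Lie theorem, and partial differential equations. *Reports on Mathematical Physics* 60, 237–258.

Dhaene, G. and K. Jochmans (2016). Likelihood inference in an autoregression with fixed effects. *Econometric Theory* 32, 1178–1215.

Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics.

Kalbfleisch, J. D. and D. A. Sprott (1970). Application of likelihood methods to models involving large numbers of parameters. *Journal of the Royal Statistical Society B* 32, 175–208.

Lancaster, T. (2002). Orthogonal parameters and panel data. *Review of Economic Studies* 69, 647–666.

Lie, S. and G. Scheffers (1893). *Vorlesungen über continuierliche Gruppen*. Teubner.

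Lindley, D. V. (1958). Fiducial distributions and Bayes' theorem. *Journal of the Royal Statistical Society B* 20, 102–107.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49, 1417–1426.

Olver, P. J. (1995). *Equivalence, Invariants, and Symmetry*. Cambridge University Press.

Palais, R. S. (1957). A global formulation of the Lie theory of transformation groups. *Memoirs of the American Mathematical Society* 22.

Rice, K. M. (2004). Equivalence between conditional and mixture approaches to the Rasch model and matched case-control studies, with applications. *Journal of the American Statistical Association* 99, 510–522.

Wijsman, R. A. (1967). Cross-sections of orbits and their application to densities of maximal invariants. *Proceedings of the Fifth Berkeley Symposium* 1, 389–400.

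Yan, Z., Z. Zhang, M. Chen, J. Li and I. Fernández-Val (2026). Robust priors in nonlinear panel models with individual and time effects. arXiv:2604.03663.

Zhang, X. (2026). An entropy-adjusted invariant likelihood for incidental parameters. arXiv:2611.31707.

## Appendix A Proofs for Section 3

### A.1 Proof of Theorem 1

The three parts share one argument, with $n=2$ in part (a) and $n=2r+2$ otherwise. Write $p_\alpha$, $m$ and $\pi$ for the values at $\eta=0$. Constants $c$ and $C$ do not depend on the width $\delta$ introduced below.

**Choice of the box.** Since $\mathcal A$ is connected and (3) fails, there are $y^0$ and $\alpha_0$ such that $\mathcal T_\alpha(y^0)$ is not constant on any neighbourhood of $\alpha_0$. Choose $\alpha_1$ and $a\in\mathbb R^r$ with
$$
X_{\alpha_0}(y^0)\,a\notin\mathcal T_{\alpha_1}(y^0). \tag{A.1}
$$
Take $\alpha_1$ so close to $\alpha_0$ that $e_0=R_{\alpha_0}y^0$ and $e_1=R_{\alpha_1}y^0$ lie in the interior of a closed box $K\subset\mathcal E$. For part (c), take a cube $I^T$ that contains $K$.

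Let $\mathcal A_0\subset\mathcal A$ be a closed ball about $\alpha_0$. By Assumption 1, there is a compact $\mathcal A_1\subset\mathcal A$ whose interior contains every $\alpha'$ for which the support of $p_{\alpha'}$ meets that of some $p_\alpha$ with $\alpha\in\mathcal A_0$.

**The differentiated identity.** For a recentrable prior, the function
$$
F(\alpha)=\partial_{\eta_2}\cdots\partial_{\eta_n}\int p_{\eta,\alpha}\,\partial_{\eta_1}\log m_\eta\,dy\,\Big|_{\eta=0}
$$
is constant. By the product and chain rules, $F$ is a fixed linear combination of terms
$$
\int\widetilde p^{\,0}_\alpha(y)\prod_{i=1}^Q\left\{\frac1{m(y)}\int\widetilde p^{\,i}_{\alpha_i'}(y)\,\pi_{B_i}(\alpha_i')\,d\alpha_i'\right\}dy . \tag{A.2}
$$
Each $\widetilde p^{\,i}$ is obtained from $p$ by replacing the density $g$, or some of the densities $f_t$, by perturbations $u_j$. The function $\pi_B$ is the mixed derivative of $\pi_\eta$ in the indices $B$ at $\eta=0$.

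Every index $j$ occurs exactly once in (A.2), and every pair of braces contains at least one index. Index 1 does not occur in $\widetilde p^{\,0}$. The terms with $Q=1$ have positive coefficients.

**Uniform bounds from Baire's theorem.** Say that a prior is in class $M$ if $\pi\ge1/M$ and all $|\pi_B|\le M$ on $\mathcal A_1$. In parts (b) and (c), require also that the derivatives of the $\pi_B$ up to order
$$
\ell=nq+T+r+1
$$
are bounded by $M$ there. For analytic priors, require instead the bounds $M^{|\beta|+1}\beta!$ on the derivatives of every order $\beta$. Each prior under consideration belongs to some class.

Suppose that the set in the theorem is not meagre. Then, for some $M$, the perturbations with a recentrable prior in class $M$ are dense in a set
$$\{u:\|u-u^0\|_{C^q}<\delta_0\},$$
where $u^0$ may be taken smooth. In the spaces $\mathcal U^\infty$, this step supplies a finite $q$, and $\ell$ is then defined as above.

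Since each $u_j$ is supported where the unperturbed density is bounded below, the braces in (A.2) are bounded. Thus $F$ is Lipschitz in $u$ for the supremum norm, on bounded sets and uniformly over priors in class $M$.

**Narrow perturbations.** Let $0\le b\le1$ be smooth, equal to one on the ball of radius $1/2$ and zero outside the unit ball. For interior points $x_j$ chosen below, put
$$
b_j=c\,\delta^q\,b\{(\cdot-x_j)/\delta\},\qquad
v_j=u_j^0-\Big(\int b_j\Big)\overline v_j,\qquad
u_j^\delta=v_j+b_j .
$$
Here $\overline v_j$ is a fixed smooth function with integral one, supported in the relevant box or interval. For small $c$, the vector $u^\delta$ lies in the set above. Every derivative of $v_j$ is bounded uniformly in $\delta$.

Choose a perturbation within $\delta^\ell$ of $u^\delta$ that has a recentrable prior in class $M$. Compute $F$ from that prior and from $u^\delta$. By the Lipschitz bound, $F$ is within $C\delta^\ell$ of a constant on $\mathcal A_0$.

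**The contradiction.** Substitute $u_j^\delta=v_j+b_j$ in (A.2). The terms will be divided so that $F=H+\widetilde H$, with the following properties for some $\alpha_*$ in the interior of $\mathcal A_0$ and some constants $\Lambda,s_0>0$:

1. the $\ell$-th differences of $s\mapsto\widetilde H(\alpha_*+sa)$ with step $\Lambda\delta$ are $O(\delta^\ell)$;
2. $H(\alpha_*)\ge c\,\delta^{\,nq+T+r}$;
3. $H(\alpha_*+sa)=0$ for $\Lambda\delta\le s\le s_0$.

Take the $\ell$-th difference of $F$ at the points $\alpha_*+i\Lambda\delta a$, for $i=0,\ldots,\ell$. Properties 1 and 3 give $H(\alpha_*)=O(\delta^\ell)$, which contradicts property 2 as $\delta\to0$. It remains to establish the three properties.

**Part (a)**

Take $x_2=e_0$, $x_1=e_1$ and $\alpha_*=\alpha_0$. Let
$$
H(\alpha)=\iint b_2(e)\,b_1(R_{\alpha'}\Phi_\alpha e)\,
\frac{|\det DR_{\alpha'}(\Phi_\alpha e)|\,\pi(\alpha')}{m(\Phi_\alpha e)}\,d\alpha'\,de .
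$$

**The other terms are smooth.** If $\widetilde p^{\,0}$ contains $g$ or $v_2$, all derivatives in $\alpha$ fall on this smooth factor, and the braces are bounded. The remaining terms have the form $\int b_2(e)\,k(\Phi_\alpha e)\,de$. Here $k$ is the ratio to $m$ of an integral over $\alpha'$ that involves $g$ or $v_1$. On $\bigcup_{\alpha\in\mathcal A_0}\Phi_\alpha(K)$, the function $m$ is bounded below and every derivative of $k$ is bounded. This gives property 1.

**The peak.** At $\alpha_0$, the integrand of $H$ is at least $c\delta^{2q}$ when $e$ and $\alpha'$ are within $c\delta$ of $e_0$ and $\alpha_1$. This gives property 2.

If $H(\alpha)\ne0$, then $\Phi_\alpha e_0$ is within $C\delta$ of $\Gamma=\{\Phi_{\alpha'}e_1:\alpha'\in\mathcal A_1\}$. By Assumption 1, near $y^0$ the set $\Gamma$ is a submanifold with tangent space $\mathcal T_{\alpha_1}(y^0)$. By (A.1), the distance from $\Phi_{\alpha_0+sa}e_0$ to $\Gamma$ is at least $c|s|$ for small $s$. This gives property 3.

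**Parts (b) and (c)**

Put $k=r+1$, so that $n=2k$, and let $\xi_t(\alpha,y_t)'$ be row $t$ of $X_\alpha(y)$. The residual $r_t(\alpha,y_t)$ is unchanged by a displacement $(\dot\alpha,\dot y)$ exactly when $\dot y_t=\xi_t'\dot\alpha$. By Assumption 2, any $r$ rows of $X_\alpha(y)$ are linearly independent.

For a term (A.2), let $S_i$ be the set of periods in which $\widetilde p^{\,i}$ contains one of the $b_j$. Then $\sum_{i\ge0}|S_i|\le2k$. Call the term *critical* if $|S_0|=k$ and $S_i=S_0$ for some $i\ge1$. A critical term uses all $2k$ indices in these two factors. It therefore has $Q=1$, contains the undifferentiated prior, and is nonnegative. Let $H$ be the sum of the critical terms.

**A displacement that fixes the narrow factors.** Consider a term that is not critical, and put $\dot\alpha=a$. We seek smooth functions $\dot y$ and $\dot\alpha_i'$ of $(\alpha,y,\alpha_1',\ldots,\alpha_Q')$ such that
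$$
\dot y_t=\xi_t(\alpha,y_t)'a\quad(t\in S_0),\qquad
\dot y_t=\xi_t(\alpha_i',y_t)'\dot\alpha_i'\quad(t\in S_i,\ i\ge1). \tag{A.3}
$$
If $S_0$ is empty, take them all to be zero. Otherwise at most one $i\ge1$ has $|S_i|>r$.

- If there is none, take $\dot y=X_\alpha(y)a$.
- If there is one, then $|S_0\cap S_i|\le r$, because the term is not critical. Choose $\dot\alpha_i'$ so that the two prescriptions in (A.3) agree on $S_0\cap S_i$. Define $\dot y$ by them on $S_0\cup S_i$, and set it to zero elsewhere.

In both cases each remaining $S_i$ has at most $r$ elements, so (A.3) can be solved smoothly for the remaining $\dot\alpha_i'$.

**The non-critical terms are smooth.** Replace $m$ in the denominators of (A.2) by $m+\varsigma$, with $\varsigma>0$. The vector field just constructed annihilates every factor $b_j$. Integration by parts in $(y,\alpha_1',\ldots,\alpha_Q')$ therefore expresses the $\ell$-th derivative of the term along $a$ as an integral in which no $b_j$ is differentiated. The other factors are differentiated at most $\ell$ times, with bounded coefficients.

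Fix a small $\nu>0$. By the definition of a base density, each differentiated factor $\widetilde p^{\,i}$ is bounded by $Cp^{1-\nu}$. Hölder's inequality and the bounds on $\pi$ give
$$
\int p_{\alpha'}^{1-\nu}\,d\alpha'\le Cm^{1-\nu},
\qquad
|\partial_y^\beta m|\le Cm^{1-\nu}.
$$
After integration over the $\alpha_i'$, the integrand is thus at most
$$
C\,p_\alpha^{1-\nu}\,m^{-(Q+\ell)\nu}.
$$

The function $p_{\alpha'}(y)$ is Lipschitz in $\alpha'$, so it is at least $p_\alpha(y)/2$ on a ball of radius $c\,p_\alpha(y)$ about $\alpha$. Hence $m\ge c\,p_\alpha^{\,r+1}$. For small $\nu$ the integrand is therefore bounded, uniformly in $\delta$ and $\varsigma$, and it has compact support. The resulting bound on $\ell$-th differences passes to the limit $\varsigma\to0$ by dominated convergence. This gives property 1.

**The support of a critical term.** A critical term $\omega$ assigns two indices to each period in a set $S_\omega$ of size $k$. Consider the map
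$$
(\alpha,\alpha',(y_t)_{t\in S_\omega})\longmapsto
\big(\alpha,\ (r_t(\alpha,y_t),\,r_t(\alpha',y_t))_{t\in S_\omega}\big)\in\mathbb R^r\times\mathbb R^{2k},
$$
with the last $2k$ coordinates ordered by their indices. By Assumption 2 it is an injective immersion. Its domain has dimension $2r+k$, which is one less than $r+2k$.

Let $Z_\omega$ be the image of the compact set on which $\alpha\in\mathcal A_0$, $\alpha'\in\mathcal A_1$, and $y$ belongs to the supports of $p_\alpha$ and $p_{\alpha'}$. Then $Z_\omega$ is compact and is locally contained in a smooth hypersurface. With $x=(x_1,\ldots,x_{2k})$, the term vanishes at $\alpha$ unless $(\alpha,x)$ is within $C\delta$ of $Z_\omega$.

**Choice of the centres.** Solve $\xi_t(\alpha_1,y^0_t)'\dot\alpha'=\xi_t(\alpha_0,y^0_t)'a$ in the first $r$ periods. By (A.1), this equation fails in some other period. Let $S$ consist of these $k$ periods.

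Take a critical term $\omega_0$ with period set $S$. Let $Z$ be the image under its map of a small neighbourhood of $(\alpha_0,\alpha_1,(y^0_t)_{t\in S})$. This is a hypersurface, and the direction $(a,0)$ is transversal to it. Indeed, tangency would mean that the preceding equation can be solved in all the periods of $S$.

Go through the finitely many critical terms in turn. If $Z_\omega$ does not contain the current open piece of $Z$, pass to a smaller open piece that is disjoint from $Z_\omega$. Let $(\alpha_*,x)$ be a point of the final piece. Near this point each $Z_\omega$ is either absent or equal to $Z$, since it lies in a hypersurface and contains an open piece of $Z$. Transversality now gives property 3.

Finally, at $\alpha_*$ the integrand of $\omega_0$ is at least $c\delta^{nq}$ on a set of $(y,\alpha')$ of measure at least $c\delta^{k+r}$. All critical terms are nonnegative and $k\le T$, so property 2 follows. ∎

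### A.2 Proofs of Theorem 2 and Corollary 1

Theorem 1(b), or Theorem 1(c) for identically distributed errors, shows that (a) implies (b). Statement (d) implies (a) directly.

**Statement (b) implies (c)**

**Separable fields have constant coefficients.** Let $X_1,\ldots,X_r$ be the columns of $X_{\alpha_0}$, viewed as vector fields on $\mathcal Y$. Call a field *separable* if its component $t$ depends only on $y_t$. Suppose that a separable field equals $\sum_la_l(y)X_l(y)$. Differentiating its components $t\ne s$ with respect to $y_s$ gives
$$
\sum_l\frac{\partial a_l(y)}{\partial y_s}\,X_l(y)_t=0\qquad(t\ne s).
$$
There are at least $r$ such periods, so Assumption 2 gives $\partial a/\partial y_s=0$. As $\mathcal Y$ is connected, $a$ is constant.

**The Lie algebra.** The columns of $X_\alpha$ are separable. By (3), they lie in the span of the $X_l$ at each point. Hence $X_\alpha=X_{\alpha_0}A(\alpha)$ for a smooth nonsingular matrix $A(\alpha)$.

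Through every point passes a surface $\{\Phi_\alpha e:\alpha\in\mathcal A\}$ to which all the $X_l$ are tangent. Their brackets are tangent to it as well, and they are separable. The constant combinations of the $X_l$ therefore form a Lie algebra $\mathfrak g$ of dimension $r$.

**Completeness.** For $a\in\mathbb R^r$, solve $A\{\alpha(s)\}\dot\alpha(s)=a$ with $\alpha(0)=\alpha_0$ on a short interval. Then $\Phi_{\alpha(s)}\circ R_{\alpha_0}$ is the flow of $X_{\alpha_0}a$ on all of $\mathcal Y$ during that interval. A flow that exists for a uniform time is complete.

A finite-dimensional Lie algebra of complete vector fields is the algebra of generators of an effective action of a connected Lie group (Palais, 1957). Call this group $G$.

**Identification of $\mathcal A$ with $G$.** Put $\gamma(\alpha)=\Phi_\alpha\circ R_{\alpha_0}$. Along any path from $\alpha_0$, this map is the flow of a time-dependent element of $\mathfrak g$, so it belongs to $G$. The map $\gamma$ is a local diffeomorphism because $A$ is nonsingular, and it is injective by Assumption 1.

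Its image is also closed. If $\gamma(\alpha_j)$ converges in $G$, then $\Phi_{\alpha_j}e$ converges in $\mathcal Y$, and Assumption 1 gives a convergent subsequence of the $\alpha_j$. Since $G$ is connected, $\gamma$ is onto. Conditions 2 and 3 of Assumption 1 now say that the action is free and proper.

**Statement (c) implies (d)**

This step is classical (Wijsman, 1967; Eaton, 1989). A measurable cross-section identifies $\mathcal Y$ with the product of the orbit space and $G$, and $Y=(W,\alpha C)$, where the law of $(W,C)$ is free of $\alpha$. If $\alpha$ is integrated against right Haar measure $\varrho$, then $\alpha C$ has measure $\varrho$ for each value of $C$. Thus $m_\eta(y)\,dy$ is the product of the law of $W$ and $\varrho$. The ratio $m_\eta/m_{\eta'}$ is the likelihood ratio of $W$, and its score has mean zero at every $\alpha$. ∎

**Proof of Corollary 1.** For $r=1$, the field $\xi_t(\alpha_0,\cdot)$ is complete and does not vanish. Let $\Lambda_t$ be an antiderivative of its reciprocal. In this coordinate its flow is translation, which gives (a).

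For (b), the period-$t$ components of $\mathfrak g$ form a transitive Lie algebra of vector fields on the line. Lie's classification states that such an algebra has dimension at most three. In a local coordinate it is spanned by the first one, two or three of $\partial_x$, $x\partial_x$ and $x^2\partial_x$ (Olver, 1995, Chapter 2). If $\varphi_t$ is the same in every period, an element of $\mathfrak g$ is determined by one component, so $r\le3$. ∎

### A.3 Proof of Theorem 3

**A symmetry condition.** Let $\psi_j=\partial_{\eta_j}\log m_\eta$ at $\eta=0$, and let $p_\alpha^u$ denote $p_\alpha$ with $g$ replaced by $u$. Differentiate the exactness condition for $\eta_1$ with respect to $\eta_2$, and conversely. The terms in $\partial_{\eta_1}\partial_{\eta_2}\log m_\eta$ cancel on subtraction, leaving
$$
\int p_\alpha^{u_2}\psi_1\,dy=\int p_\alpha^{u_1}\psi_2\,dy . \tag{A.4}
$$

**Coordinates.** Because the action is free and proper, a neighbourhood of any orbit has the form $\mathcal W\times G$. An error with coordinates $(w,e)$ gives the observation $(w,\alpha e)$. Write the prior as $\varpi(\alpha)\varrho(d\alpha)$, and express $g$ as a density in these coordinates. With respect to $dw\,\varrho(dc)$, the integrated likelihood is
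$$
\mu(w,c)=\int g(w,e)\,\varpi(ce^{-1})\,de .
$$
The score $\psi_j$ is the sum of two terms. The first is $\mu^{-1}\int u_j(w,e)\varpi(ce^{-1})\,de$, and the second comes from the derivative of the prior.

**Oscillation removes the derivative of the prior.** Let $w_1$ be the first coordinate of $w$. Take
$$u_j=\cos(\lambda w_1)\,\chi(w)\,k_j(e),$$
where $\chi k_j$ is smooth with compact support in $\{g>0\}$. Subtract a multiple of a fixed function to make the integral zero. This multiple decays faster than any power of $\lambda$.

By (4), the second term of $\psi_j$ and each of its derivatives in $y$ are $O(\lambda^q)$ on the relevant compact set. Its contribution to (A.4) therefore tends to zero, by repeated integration by parts in $w_1$. In the first term, $\cos^2(\lambda w_1)$ averages to $1/2$. Since $\chi$, $k_1$ and $k_2$ are arbitrary,
$$
\frac{\varpi(\alpha e_2e_1^{-1})}{\mu(w,\alpha e_2)}
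=\frac{\varpi(\alpha e_1e_2^{-1})}{\mu(w,\alpha e_1)}
$$
for every $\alpha$, whenever $g(w,e_1)$ and $g(w,e_2)$ are positive.

**Solution of the functional equation.** Put $e_2=e$, $e_1=ex$ and $c=\alpha e$. Then
$$
\frac{\mu(w,cx)}{\mu(w,c)}=\frac{\varpi(cxe^{-1})}{\varpi(cx^{-1}e^{-1})}.
$$
Differentiation at the identity in $x$ shows that $\log\mu(w,c)-2\log\varpi(ce^{-1})$ is constant in $c$. Thus $\varpi(ce^{-1})=\zeta(e)\,\mu(w,c)^{1/2}$ for some function $\zeta$, at the fixed value of $w$. Integration against $g(w,e)\,de$ shows that $\mu(w,c)$ is a constant multiple of its own square root. Hence $\mu(w,\cdot)$ is constant, and so is $\varpi$. ∎

### A.4 Proof of Proposition 1

**The symmetry condition.** Let $\mathcal L=\log m$. For a symmetric matrix $A$, let $\partial_A$ denote differentiation in $S$ along $A$ at $S=I_T$. The Gaussian density satisfies $\partial_Ap=(\sigma^2/2)\operatorname{tr}(A\nabla^2)p$. The argument for (A.4), followed by integration by parts, gives
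$$
\mathbb E\{\operatorname{tr}(A\nabla^2)\,\partial_B\mathcal L-\operatorname{tr}(B\nabla^2)\,\partial_A\mathcal L\}=0. \tag{A.5}
$$

**Laplace expansion.** Take a sequence $\sigma\to0$ along which the normalised log prior converges, locally uniformly with all derivatives, to a function $\lambda(S,\alpha)$. Let $\Psi(y)$ be the minimum over $\alpha'$ of
$$\tfrac12\{y-\mu(\alpha')\}'S^{-1}\{y-\mu(\alpha')\}.$$
For $y$ near a given point of the curve, the minimiser $\widehat\alpha$ is unique and the second derivative $H$ there is positive. Laplace's method gives, together with all derivatives in $(y,S)$,
$$
\mathcal L=\text{const}(\sigma,S)-\sigma^{-2}\Psi+\mathcal L_0+o(1),
\qquad
\mathcal L_0=\lambda(S,\widehat\alpha)-\tfrac12\log H .
$$

Observations outside this neighbourhood are negligible. Apart from the constant, the derivatives of $\mathcal L$ are polynomials in $\sigma^{-1}$ and in posterior moments. The posterior mean of $\exp\{\|y-\mu(\alpha')\|^2/(8\sigma^2)\}$ is at most $\exp\{C(1+\|y\|^2)/\sigma^2\}$. By Jensen's inequality and the growth conditions, these moments grow at most polynomially in $\|y\|$, while $Y$ has Gaussian tails of scale $\sigma$. Expectations can therefore be expanded by
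$$\mathbb Ef(Y)=f+\tfrac12\sigma^2\Delta f+O(\sigma^4),$$
evaluated at $\mu(\alpha)$.

**The limiting prior is insensitive to $S$.** On the curve, with unit tangent $t$,
$$
\partial_A\Psi=0,\qquad
\partial_A\widehat\alpha=0,\qquad
-\Delta\partial_A\Psi=\operatorname{tr}A-t'At,\qquad
-\partial_A\log H=t'At .
$$
Thus $\mathbb E\,\partial_A\mathcal L$ equals $\partial_A\lambda(I_T,\alpha)+o(1)$, plus a term free of $\alpha$. Exactness shows that $\partial_A\lambda(I_T,\cdot)$ is constant for every $A$.

**Local coordinates.** Place $\mu(\alpha)$ at the origin and write $y=ut+x$ with $x\perp t$. Near the origin the curve is a graph $x=f(u)=\kappa u^2/2+O(u^3)$, where $\kappa$ is the curvature vector. Use the graph coordinate in place of $\alpha$, which adds to $\lambda$ a function free of $S$.

Take $A=I_T$ and $B=tt'$, so that the operator in (A.5) is $\mathcal G=\Delta\partial_B-\partial_u^2\partial_{I}$. For $S=I_T+b\,tt'$,
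$$
\begin{aligned}
\widehat\alpha&=u+(1+b)\,u\,\kappa'x+O(\|y\|^3),\\
\Psi&=\tfrac12\|x\|^2-x'f(u)+\tfrac18\|\kappa\|^2u^4-\tfrac12(1+b)\,u^2(\kappa'x)^2+O(\|y\|^5),\\
(1+b)H&=1+(1+b)E,\\
E&=-\kappa'x+\tfrac32\|\kappa\|^2u^2-u\,f'''(0)'x+O(\|y\|^3).
\end{aligned}
$$

**The two contributions.** Scaling $S$ gives $\partial_I\Psi=-\Psi$. At the origin, therefore, $\mathcal G\Psi=0$ and
$$
\Delta\mathcal G\Psi=\Delta^2\partial_B\Psi+\Delta\partial_u^2\Psi
=-4\|\kappa\|^2+(3-2)\|\kappa\|^2=-3\|\kappa\|^2 .
$$
Next, $\partial_I\mathcal L_0$ is constant in $y$. Up to a constant and terms of third order,
$$
\partial_B\mathcal L_0=\lambda_\alpha\,u\,\kappa'x-\tfrac12E+\tfrac12E^2,
$$
where $\lambda_\alpha$ is the derivative of $\lambda$ at the origin. The first term is harmonic, so the prior disappears, and
$$\mathcal G\mathcal L_0=-\tfrac32\|\kappa\|^2+\|\kappa\|^2=-\tfrac12\|\kappa\|^2 .$$

The left-hand side of (A.5) thus converges to
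$$
-\tfrac12\Delta\mathcal G\Psi+\mathcal G\mathcal L_0=\|\kappa\|^2 .
$$
Hence the curvature vanishes at every point of the curve. ∎

## Appendix B Proof of Theorem 4

Write $h=h_\theta$. Differentiation of (6) gives the score
$$\partial_\theta\log h_\theta(W)+V(W,\alpha C)'\nabla\log h(W)+j(W,\alpha C).$$
The first term has mean zero, so
$$
D(\alpha,g)=\mathbb E\{V(W,\alpha C)'\nabla\log h(W)+j(W,\alpha C)\}. \tag{B.1}
$$
The expectation exists because $V$ and $j$ are bounded on the support and $\nabla h$ is integrable.

**Part (a)**

Let $k_{\theta'}$ be the density of $w_{\theta'}(Y)$. It is nonnegative, smooth in $(\theta',w)$, and compactly supported for $\theta'$ near $\theta$. Consequently $|\partial_{\theta'}k|\le Ck^{1/2}$, and the entropy may be differentiated under the integral.

At $\theta'=\theta$ we have $k=h$ and $\partial_{\theta'}k=-\operatorname{div}(h\overline V)$, where $\overline V=\mathbb E\{V(W,\alpha C)\mid W\}$. Integrate by parts with $\log(h+\varsigma)$ in place of $\log h$, and let $\varsigma\to0$. This gives
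$$
\mathcal H'(\theta)=\int\operatorname{div}(h\overline V)\log h\,dw=-\int\overline V'\nabla h\,dw .
$$
Substitution in (B.1) proves (8).

**Part (b)**

**Sufficiency.** Under (7), $V(w,\alpha c)=V(w,c)+L(w,\alpha)$. Since $\tau$ is free of $c$, also $j(w,\alpha c)=j(w,c)+\operatorname{div}_wL(w,\alpha)$. With $1$ denoting the identity of $G$,
$$
D(\alpha,g)-D(1,g)=\int\operatorname{div}\{h(w)L(w,\alpha)\}\,dw=0 .
$$

**Errors concentrated on a graph.** Let $h$ be any smooth density with compact support in $\mathcal W$, and let $\gamma$ be a smooth map from a neighbourhood of this support to $G$. Take $W$ with density $h$ and $C=\gamma(W)\zeta$, where $\zeta$ is independent of $W$ and has a smooth density whose support shrinks to the identity. Each such choice defines a smooth, compactly supported $g$.

Put $V^\alpha(w,c)=V(w,\alpha c)$. Taking the limit in (B.1) and integrating by parts gives
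$$
\lim D(\alpha,g)=\int h(w)\Big[\tau\{w,\alpha\gamma(w)\}
-\operatorname{tr}\big\{\partial_cV^\alpha(w,\gamma(w))\,\partial_w\gamma(w)\big\}\Big]dw. \tag{B.2}
$$

**Necessity.** Suppose that the drift is free of $\alpha$. Since $h$ is arbitrary, the bracket in (B.2) is the same for $\alpha$ and for the identity. The value and the derivative of $\gamma$ at a point can be chosen freely. Hence
$$
\tau(w,\alpha c)=\tau(w,c),\qquad\partial_c\{V(w,\alpha c)-V(w,c)\}=0 .
$$
The first equation says that $\tau$ is free of $c$. As $G$ is connected, the second says that $L(w,\alpha)=V(w,\alpha c)-V(w,c)$ does not depend on $c$. It follows that $L(w,\alpha\alpha')=L(w,\alpha)+L(w,\alpha')$, which is (7) with $V_0(w)=V(w,1)$.

**Part (c)**

If the drift is a constant, the bracket in (B.2) equals that constant for every $\gamma$. Varying the derivative of $\gamma$ gives $\partial_cV=0$, and then $\tau$ is constant. Conversely, if $V$ is free of $c$ and $\tau$ is constant, (B.1) becomes $\tau+\int\operatorname{div}(hV)\,dw=\tau$. ∎
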